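\documentclass[11pt]{article}
\usepackage[a4paper, total={6.7in, 8.7in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}[section]
\newtheorem{exam}{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\PP}{\mathcal P}
\newcommand{\G}{\mathcal G}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Backward Stable Shift-Splitting Solver without Pivoting for Double Saddle Point Problems}
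\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider double saddle point problems of order $N$ whose diagonal blocks have positive semidefinite symmetric parts. Their shift-splitting preconditioner can be factorized without pivoting in any fill-reducing ordering. For Gaussian elimination with unit roundoff $u$, however, the known guarantees need a relative shift of order $\sqrt u$ and reach condition numbers of order $u^{-1/2}$ only. We show by an example that no nonnegative diagonal shift removes this limit for the stationary iteration. We then remove it by computing the triangular factors with plane rotations. The factors keep the sparsity pattern of the symbolic Cholesky factor, and no pivoting or extra precision is used. In the standard model of floating point arithmetic, for every ordering, a relative shift $p(N)u\le 1/2$ and $O(\log(1/u))$ refinement steps give a backward error $O((p(N)+\log(1/u))u)$, where $p$ is a fixed polynomial. The result extends to all sparse square systems with condition number below $1/(\mathrm{poly}(N)u)$. For band matrices and for nested dissection of regular grids, the factorization has the same order of cost as Cholesky factorization.
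\end{abstract}

\section{Introduction}
Let $n$, $l$ and $m$ be positive integers and let $N=n+l+m$. We study the double saddle point problem (DSPP)
\begin{equation}\label{dspp}
\B\bm v:=\begin{bmatrix}A&0&B^T\\ 0&D&C\\ -B&-C^T&0\end{bmatrix}
\begin{bmatrix}\bm v_1\\ \bm v_2\\ \bm v_3\end{bmatrix}=\bm b,
\end{equation}
where $A\in\R^{n\times n}$, $D\in\R^{l\times l}$, $B\in\R^{m\times n}$, $C\in\R^{l\times m}$ and $\bm b\neq0$. The blocks $A$ and $D$ may be nonsymmetric or singular. We assume only that their symmetric parts are positive semidefinite. Large sparse systems of this kind come from incompressible flow, constrained least squares and optimization; see \cite{BGL,BG}.

Shift-splitting was introduced by Bai, Yin and Su \cite{BYS} and applied to saddle point problems by Cao, Du and Niu \cite{CDN}. For \eqref{dspp}, Ahmad and Khatun \cite{AK} proposed the generalized shift-splitting (GSS) preconditioner. Up to a scalar factor, it is
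\begin{equation}\label{gss}
\PP=\B+\Theta,\qquad \Theta=\omega^{-1}\diag(\alpha P,\beta Q,\tau R),
\end{equation}
with positive parameters and symmetric positive definite $P$, $Q$ and $R$. For $\omega=1$, their stationary method is iterative refinement with $\PP$ in place of $\B$. Their analysis, which is in exact arithmetic, favors making $\Theta$ as small as possible. This raises the question of how small the shift can be while $\PP$ remains easier to factorize than $\B$.

What the shift provides is freedom of ordering. Every symmetric permutation of $\PP$ has an LU factorization, so the ordering and the data structure can be chosen from the graph alone. For symmetric $A$ and $D$, this is Vanderbei's theorem on quasidefinite matrices \cite{Van}. The numerical price was analyzed by Golub and Van Loan \cite{GVL}, Mathias \cite{Mat}, Gill, Saunders and Shinnerl \cite{GSS96}, and Saunders \cite{Sau}. Let $\|\B\|\approx1$, $\Theta=\delta I$ and $\kappa=\|\B^{-1}\|$, and ignore powers of $N$. Gaussian elimination with unit roundoff $u$ then has a backward error of order $u/\delta$. It is guaranteed to succeed if $\delta\gtrsim\sqrt u$, and refinement is guaranteed to converge if $(\delta+u/\delta)\kappa\lesssim1$. The best choice gives
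\begin{equation}\label{old}
\delta\approx\sqrt u,\qquad \kappa\lesssim u^{-1/2}.
\end{equation}
The same threshold $\sqrt u$ is used in static pivoting \cite{LD,ADGP}.

The known ways around \eqref{old} each give something up. Delayed pivots \cite{DR} make the fill depend on the numerical values. Sparse QR factorization \cite{GH} and static storage for partial pivoting \cite{GN} work with the graph of $\B^T\B$, which can be much denser. Simulating doubled precision makes every operation more expensive. Refinement based on GMRES \cite{ADGP,CH} can recover accuracy from poor factors, but its analysis does not provide a small bound on the number of iterations.

In this paper, we show that \eqref{old} is a property of Gaussian elimination, and that the triangular factors themselves are not subject to it. When they are computed in another way, the range of validity becomes
\[
\delta\gtrsim u,\qquad \kappa\lesssim u^{-1},
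\]
again up to powers of $N$, for every ordering and with no additional fill. The main contributions are as follows.
\begin{itemize}
\item We exhibit DSPPs with $\kappa\gg u^{-1/2}$ for which, whatever nonnegative diagonal shift is used, Gaussian elimination in the natural block order breaks down or gives a stationary iteration with spectral radius at least $1-O((\kappa^2u)^{-1/4})$ (Proposition~\ref{prop:ge}).
\item We give an algorithm that computes the triangular factors by a sequence of plane rotations whose positions depend only on the graph (Algorithm~\ref{alg:factor}). It needs $O(N\nu^2\log2\nu)$ operations, where $\nu$ is the largest column count of the symbolic Cholesky factor.
\item We prove that these factors and a two-stage refinement, all in working precision, solve \eqref{dspp} backward stably (Theorem~\ref{thm:main}). The smallest admissible relative shift is $\delta_*=O(N^4\nu\log(2\nu)\,u)$, and we require $\delta_*\le1/2$.
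\item We extend the result to every matrix whose leading principal submatrices have smallest singular values at least $\mathrm{poly}(N)\,u$ relative to its norm (Corollary~\ref{cor:lu}), and to every sparse square system with $\mathrm{poly}(N)\,\kappa u\le1$ (Corollary~\ref{cor:general}).
\end{itemize}
The powers of $N$ are worst-case bounds that we have not optimized. The improvement we claim is in the exponent of $u$.

The closest precedent concerns the normal equations. George and Heath \cite{GH} compute the Cholesky factor of $B^TB$ by rotations inside its own data structure, and Paige \cite{Pai} and Bj\"orck \cite{Bjo} analyze solvers that use this factor alone; see \cite{BMM} for recent work. Our result is a counterpart for nonsymmetric and indefinite matrices in an arbitrary ordering. Several ingredients are borrowed. Obtaining a triangular factor from conjugate vectors appears in \cite{BT}. Calculating with bases of graphs of matrices appears in \cite{BB}, orthogonal elimination along a tree in \cite{CGP}, and duplication of variables in \cite{Grc}. Perturbations of LU factors are measured relative to the factors in \cite{Ste}. Our treatment of recursively updated residuals follows Greenbaum \cite{Gre}, and a second stage of refinement is used to reach backward stability for least squares in \cite{EMN}.

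The paper is organized as follows. Section~\ref{sec:prop} gives properties of $\PP$ and the obstruction for Gaussian elimination. Section~\ref{sec:method} presents the factorization and the iterative method, and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:variants} contains two variants. The choice of the shift is discussed in Section~\ref{sec:param}, examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\vspace{2mm}
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the $2$-norm, $\|\cdot\|_F$ for the Frobenius norm, $M_H=(M+M^T)/2$, and $\bm e_j$ for the $j$th unit vector. Logarithms are to base $2$. The symbols $K_0,\dots,K_3$ and $O(\cdot)$ involve absolute constants only. Matrices and vectors given to an algorithm consist of floating point numbers. We use the standard model \cite[Section~2.2]{Hig}: each of the operations $+,-,\times,/,\sqrt{\ }$ has relative error at most $u$, and there is no overflow or underflow. We call $M$ \emph{normalized} if $\|M\|_1\le2$ and $\|M\|_\infty\le2$. In that case $\|M\|\le\|\,|M|\,\|\le2$.

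\section{Properties of the matrix $\PP$ and the limits of Gaussian elimination}\label{sec:prop}
In this section, we identify the property of $\PP$ on which the analysis rests. For $\sigma>0$, we call a matrix \emph{$\sigma$-regular} if all its leading principal submatrices, including the matrix itself, have smallest singular value at least $\sigma$.

\begin{proposition}\label{prop:reg}
If $\PP_H-\sigma I$ is positive semidefinite, then every symmetric permutation of $\PP$ is $\sigma$-regular.
\end{proposition}
\begin{proof}
Every principal submatrix $M$ of $\PP$ satisfies $\|M\bm x\|\,\|\bm x\|\ge\bm x^TM\bm x\ge\sigma\|\bm x\|^2$.
\end{proof}

\begin{lemma}\label{lem:bal}
Assume that $\PP\in\R^{N\times N}$ is normalized and $\sigma$-regular. Put $\mu=\sqrt{2/\sigma}\ge1$ and $\lambda=\sqrt N\mu$. Then $\PP=LU$, with $L$ lower and $U$ upper triangular, where for all $j$
\begin{equation}\label{bal1}
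\|L^{-T}\bm e_j\|=\|U^{-1}\bm e_j\|\le\mu,\qquad \|L\bm e_j\|\le2\mu,\qquad \|U^T\bm e_j\|\le2\mu .
\end{equation}
In particular, $\|L^{-1}\|_F,\|U^{-1}\|_F\le\lambda$ and $\|L\|_F,\|U\|_F\le2\lambda$.
\end{lemma}
\begin{proof}
An LU factorization exists because the leading principal submatrices are nonsingular. Moving a positive diagonal factor between $L$ and $U$ gives the equality in \eqref{bal1}. The inverse of the leading submatrix of order $j$, padded with zeros, equals $\sum_{i\le j}(U^{-1}\bm e_i)(L^{-T}\bm e_i)^T$. Subtracting two consecutive sums gives $\|U^{-1}\bm e_j\|\,\|L^{-T}\bm e_j\|\le2/\sigma$. The remaining bounds follow from $L=\PP U^{-1}$ and $U^T=\PP^TL^{-T}$.
\end{proof}

Thus each factor has condition number $O(N/\sigma)$, which suggests that $\sigma$ need only exceed a multiple of $u$. The next result shows that Gaussian elimination cannot exploit this. Its mechanism is the familiar loss of information in the normal equations; the point here is that it persists for all diagonal shifts.

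\begin{proposition}\label{prop:ge}
Use binary floating point arithmetic with rounding to nearest and $u\le2^{-5}$. Let $h\in[2u,1]$ be a power of two, and consider the DSPP matrix with $n=l=1$ and $m=2$ given by
\begin{equation}\label{bad}
\B=\begin{bmatrix}h&0&1&1\\0&h&1&1+h\\-1&-1&0&0\\-1&-1-h&0&0\end{bmatrix}.
\end{equation}
Its condition number lies between two absolute positive multiples of $1/h$. Let $\Theta$ be any nonnegative diagonal matrix. Apply Gaussian elimination without pivoting to $\fl(\B+\Theta)$, with the updates $a_{ij}\leftarrow\fl\big(a_{ij}-\fl(\fl(a_{ik}/a_{kk})a_{kj})\big)$, and let $\widehat L,\widehat U$ be the computed factors. Then either $\widehat U$ is singular, or $(\widehat L\widehat U)^{-1}\B$ has an eigenvalue of modulus at most $(h^2/(2u))^{1/4}$. In the second case, the spectral radius of $I-(\widehat L\widehat U)^{-1}\B$ is at least $1-(h^2/(2u))^{1/4}$.
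\end{proposition}
\begin{proof}
The upper right $2\times2$ block of $\B$ is symmetric, with eigenvalues $w_1\in[2,3]$ and $w_2=h/w_1$. Hence $\B$ is orthogonally similar to the direct sum of the matrices $\left[\begin{smallmatrix}h&w_i\\-w_i&0\end{smallmatrix}\right]$, $i=1,2$. This gives the condition number and $\det\B=h^2$.

Let $d_1,d_2>0$ be the first two pivots and put $g=1/d_1+1/d_2$. The first two steps only add positive numbers to the trailing $2\times2$ block, and each of these numbers passes through at most four roundings. The resulting entries therefore satisfy $s_{ij}\ge(1-u)^4g$. The third pivot is $s_{11}$. The fourth is $d_4=\fl(s_{22}-y)$, where
\[
y=\fl\big(\fl(s_{21}/s_{11})s_{12}\big)\ge(1-u)^{10}g^2/s_{11}.
\]
Any floating point number other than $y$ differs from $y$ by at least $uy$. So either $d_4=0$, or
\[
|\det\widehat L\widehat U|=d_1d_2s_{11}|d_4|\ge(1-u)^{11}u\,d_1d_2g^2\ge4(1-u)^{11}u\ge2u .
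\]
In the latter case, the product of the four eigenvalues of $(\widehat L\widehat U)^{-1}\B$ has modulus at most $h^2/(2u)$.
\end{proof}

\section{Proposed factorization and shift-splitting iterative method}\label{sec:method}
From now on, the unknowns are numbered in an arbitrary prescribed order. Let $\G$ be an undirected graph on $\{1,\dots,N\}$ in which $i\ne j$ are adjacent whenever $\PP_{ij}\ne0$ or $\PP_{ji}\ne0$. Let $I_j\ni j$ be the pattern of column $j$ of the symbolic Cholesky factor of $\G$, and put $\nu_j=|I_j|$ and $\nu=\max_j\nu_j$. Let $T_j$ be the vertex set of the subtree rooted at $j$ in the elimination tree (or forest). We use the following standard facts \cite{Liu}:
\begin{itemize}
\item $j=\max T_j=\min I_j$;
\item $I_j\setminus\{j\}$ is the set of vertices outside $T_j$ that are adjacent to $T_j$;
\item $I_i\setminus\{i\}\subseteq I_j$ for each child $i$ of $j$.
\end{itemize}

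Up to scaling, column $j$ of $L$ equals $\PP\bm z$, where $\bm z\ne0$ is supported in $T_j$ and $(\PP\bm z)_i=0$ for $i<j$. We find these vectors by orthogonal transformations, and store only the components that are still needed.

A \emph{state} $(S,J,X,Y)$ consists of disjoint index sets $S$ and $J$ such that all neighbors of $S$ lie in $S\cup J$, and of two square matrices $X$ and $Y$. Their rows are indexed by $J$ in increasing order, and $X$ is upper triangular. In exact arithmetic, $X=Z_{J,:}$ and $Y=\PP_{J,S}Z_{S,:}$, where the columns of $Z$ form a basis of the vectors $\bm z$ supported in $S\cup J$ with $(\PP\bm z)_S=0$. The matrix $Z$ is never formed. There are four operations.

\vspace{2mm}
\noindent\textsc{Sweep}$(f)$. Here $f$ is a row vector whose length $c$ is the number of columns of $X$. For $t=1,\dots,c-1$, apply to columns $t$ and $t+1$ of $f$, $X$ and $Y$ a plane rotation that annihilates $f_t$ (the identity if $f_t=0$). This makes $X$ upper Hessenberg. Delete the last column of $X$ and of $Y$, and the first row of $X$. Then $X$ is upper triangular again.

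\vspace{2mm}
\noindent\textsc{Extend}$(k)$, for $k\notin S\cup J$. Add $k$ to $J$. Insert a zero row and a zero column in $X$ and in $Y$ at the position of $k$, and set the new diagonal entry of $X$ to $1$.

\vspace{2mm}
\noindent\textsc{Eliminate}$(j)$, for $j=\min J$ with all neighbors of $j$ in $S\cup J$. Compute, in this order,
\begin{equation}\label{elim}
f=Y_{j,:}+\PP_{j,J}X,\qquad Y\leftarrow Y+\PP_{J,j}X_{j,:}.
\end{equation}
The \emph{output} is the first column of $Y$, padded with zeros to a vector $\bm\ell_j\in\R^N$, together with the first diagonal entry $\xi_j$ of $X$. Then apply \textsc{Sweep}$(f)$, delete row $j$ of $Y$, and move $j$ from $J$ to $S$.

\vspace{2mm}
\noindent\textsc{Join}$(S',J',X',Y')$, for a second state with $S'\cap(S\cup J)=\emptyset$ and $J'\subseteq J$. Pad $Y'$ with zero rows for the indices in $J\setminus J'$, and set
\[
X\leftarrow\begin{bmatrix}X'&0\\0&X\end{bmatrix},\qquad Y\leftarrow\begin{bmatrix}Y'&Y\end{bmatrix},\qquad S\leftarrow S\cup S'.
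\]
Each $k\in J'$ now has two rows in $X$. For each $k\in J'$ in increasing order, let $f$ be the difference of these two rows and apply \textsc{Sweep}$(f)$. This deletes the upper of the two rows.

\begin{algorithm}[ht]
\caption{Computing the lower triangular factor of $\PP$ by rotations}\label{alg:factor}
\begin{algorithmic}[1]
\Statex \textbf{Input:} The matrix $\PP$ and the elimination tree and sets $I_j$ of $\G$.
\Statex \textbf{Output:} Vectors $\bm\ell_j$ supported in $I_j$ and numbers $\xi_j$, for $j=1,\dots,N$.
\For{$j=1,\dots,N$}
\State Take the state of a child of $j$ with a largest subtree, or the empty state if $j$ is a leaf.
\State \textsc{Extend} it until $J=I_j$.
\For{each other child $i$ of $j$}
\If{$|T_i|\ge\nu_i$}
\State \textsc{Join} the state of $i$.
\Else
\State Discard the state of $i$ and \textsc{Extend} by all vertices of $T_i$.
\State \textsc{Eliminate} these vertices in increasing order, ignoring the outputs.
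\EndIf
\EndFor
\State \textsc{Eliminate}$(j)$, record $(\bm\ell_j,\xi_j)$, and keep the result as the state of $j$.
\EndFor
\end{algorithmic}
\end{algorithm}

The three facts above show by induction that every operation in Algorithm~\ref{alg:factor} is admissible, and that the state of $j$ has $S=T_j$ and $J=I_j\setminus\{j\}$. The algorithm cannot break down. We call the children treated in its inner loop \emph{light}.

\begin{proposition}\label{prop:cost}
Algorithm~\ref{alg:factor} performs at most $4N\log2\nu$ sweeps. Its operation count is
\begin{equation}\label{cost}
O\Big(\sum_{j=1}^N\nu_j^2\Big(1+\sum_{i\text{ a light child of }j}\min\{|T_i|,\nu_i\}\Big)\Big),
\end{equation}
which is $O(N\nu^2\log2\nu)$.
\end{proposition}
\begin{proof}
At vertex $j$, all matrices have order at most $2\nu_j$, because $\nu_i-1\le\nu_j$ for each child $i$. A sweep, an elimination or a group of extensions therefore costs $O(\nu_j^2)$. A light child $i$ needs at most $\min\{|T_i|,\nu_i\}$ sweeps. This proves \eqref{cost}.

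Charge the sweeps of a light child $i$ equally to the vertices of $T_i$. Along a path to the root, $|T_i|$ at least doubles from one light vertex to the next. Each vertex is thus charged at most $\sum_{r\ge0}\min\{1,\nu2^{-r}\}\le3+\log\nu$. Including the last line of the loop, there are at most $N(4+\log\nu)$ sweeps.
\end{proof}

Apply Algorithm~\ref{alg:factor} to $\PP$ and to $\PP^T$, with outputs $(\bm\ell_j,\xi_j)$ and $(\bm\ell_j',\xi_j')$. Set
\begin{equation}\label{factors}
\widehat L=[\bm\ell_1,\dots,\bm\ell_N],\qquad \widehat U=[\bm\ell_1',\dots,\bm\ell_N']^T,\qquad \Lambda=\diag\big(\fl(\xi_j'\widehat L_{jj})\big).
\end{equation}
We write $\textsc{Solve}(\bm r)$ for the vector $\widehat U^{-1}\Lambda\widehat L^{-1}\bm r$ as computed by forward and back substitution. The rotations are not stored.

\begin{method}[Two-stage shift-splitting iterative method]\label{meth}
Given $\B$, $\bm b$, the factors \eqref{factors} and an integer $k\ge1$, set $\widehat{\bm v}=0$ and $\bm r=\bm b$.
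\begin{enumerate}
\item Repeat $k$ times: $\quad\bm d\leftarrow\textsc{Solve}(\bm r)$, $\quad\widehat{\bm v}\leftarrow\widehat{\bm v}+\bm d$, $\quad\bm r\leftarrow\bm b-\B\widehat{\bm v}$.
\item Repeat $k$ times: $\quad\bm d\leftarrow\textsc{Solve}(\bm r)$, $\quad\widehat{\bm v}\leftarrow\widehat{\bm v}+\bm d$, $\quad\bm r\leftarrow\bm r-\B\bm d$.
\end{enumerate}
\end{method}

The two stages coincide in exact arithmetic. In floating point arithmetic, the first removes the effect of early iterates, which may be very large. The second reduces the residual to the level of roundoff.

\begin{remark}
If $\PP^T=\Sigma\PP\Sigma$ for a diagonal matrix $\Sigma$ with entries $\pm1$, we may take $\bm\ell_j'=\Sigma\bm\ell_j$ and $\xi_j'=\Sigma_{jj}\xi_j$. This applies to \eqref{gss} when $A$ and $D$ are symmetric. Only one factor is then computed and stored.
\end{remark}

\section{Rounding error and convergence analysis}\label{sec:analysis}
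The product $\widehat L\Lambda^{-1}\widehat U$ need not be close to $\PP$ in norm. What we prove instead is that each column of $\widehat L$ and each row of $\widehat U$ is exact for its own nearby matrix, and that this is enough.

\begin{definition}\label{def}
A pair $(\bm\ell,\xi)$ is an \emph{$\eps$-column of index $j$} for $\PP$ if $\ell_i=0$ for $i<j$, and there is a vector $\bm z\ne0$ with $z_i=0$ for $i>j$ such that
\[
\|\PP\bm z-\bm\ell\|\le\eps\|\bm z\|,\qquad |z_j-\xi|\le\eps\|\bm z\|.
\]
Factors of the form \eqref{factors} are \emph{$\eps$-accurate} if, for every $j$, the pairs $(\bm\ell_j,\xi_j)$ and $(\bm\ell_j',\xi_j')$ are $\eps$-columns of index $j$ for $\PP$ and $\PP^T$, respectively.
\end{definition}

We use three standard facts, which hold when $Nu$ is below an absolute constant \cite[Section~3.5, Theorem~8.5, Lemmas~19.7 and~19.8]{Hig}.
\begin{itemize}
\item[(R1)] If $M$ has $c$ columns, the computed value of $\bm y\pm M\bm x$ has componentwise error at most $O(cu)(|\bm y|+|M||\bm x|)$.
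\item[(R2)] Substitution with a nonsingular triangular matrix $M$ of order $N$ is exact for a matrix $M+\Delta M$ with $|\Delta M|\le O(Nu)|M|$.
\item[(R3)] For a computed sweep on at most $2\nu$ columns, there is an exactly orthogonal matrix $\mathcal Q$ with the following properties. Before the deletions, each row $x$ of $X$ or $Y$ becomes $(x+\Delta x)\mathcal Q$, and $(f+\Delta f)\mathcal Q$ vanishes except in its last entry. Here $\|\Delta x\|\le\gamma\|x\|$ and $\|\Delta f\|\le\gamma\|f\|$, where $\gamma$ is a fixed absolute multiple of $\nu u$.
\end{itemize}

\begin{theorem}\label{thm:factor}
There is an absolute constant $K_0\ge1$ with the following property. Assume that $\PP$ is normalized and that
\begin{equation}\label{eps0}
\eps_0:=K_0N^2\nu\log(2\nu)\,u\le1 .
\end{equation}
Then the factors \eqref{factors} computed by Algorithm~\ref{alg:factor} are $\eps_0$-accurate.
\end{theorem}
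\begin{proof}
It suffices to treat the run for $\PP$. Fix $j$, and stop the algorithm when it records $(\bm\ell_j,\xi_j)$. Consider only the operations that have contributed to the current state, including those that produced the states joined to it. They contain at most $s=4N\log2\nu$ sweeps. Put $\eta=s\gamma$. By taking $K_0$ large, we may assume that $N\eta$ is below any required absolute constant.

\emph{An exactly orthonormal basis.} We say that each operation \textsc{Extend}$(k)$ creates a \emph{copy} of $k$. Every row of $X$ belongs to one copy. With each state we associate a matrix $V$ that has one row $V_a$ for every copy $a$ created in its history:
\begin{itemize}
\item \textsc{Extend} gives $V$ a new row and a new column, the latter in the same position as in $X$, with a $1$ where they meet and zeros elsewhere;
\item \textsc{Join} begins by replacing $V$ with $\diag(V',V)$;
\item \textsc{Sweep} multiplies $V$ on the right by the matrix $\mathcal Q$ of (R3) and deletes the last column.
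\end{itemize}
No row of $V$ is ever deleted, so $V$ has orthonormal columns. For a fixed vector $g$, padded with zeros when rows are added, $\|g^TV\|$ never increases. By (R3), this has the following consequence:
\begin{equation}\label{imposed}
\text{after \textsc{Sweep}}(f)\text{ and at all later times,}\quad \|g^TV\|\le\|f-g^TV^{\rm old}\|+\gamma\|f\|,
\end{equation}
where $V^{\rm old}$ is the matrix just before that sweep.

\emph{The rows of $X$.} Let $E_a$ be the largest value of $\|X_a-V_a\|$ while the row of the copy $a$ is present in $X$. This error is initially zero. Since $\|X_a\|\le(1+\gamma)^s\le2$, each sweep increases it by at most $2\gamma$. At most two copies of an index take part in any one sweep. Hence, for every index $k$,
\begin{equation}\label{Xerr}
\sum_{a\text{ a copy of }k}E_a\le4\eta .
\end{equation}

\emph{Agreement of the copies.} Each $k\in T_j\cup I_j$ has exactly one copy $k^*$ that has either been removed by \textsc{Eliminate}$(k)$ or is still present. Any other copy $a$ of $k$ was removed during a \textsc{Join}, by a sweep with $f=\pm\fl(X_a-X_{a'})$, where $a'$ is a copy of $k$ that survives it. By \eqref{imposed}, we have $\|V_a-V_{a'}\|\le E_a+E_{a'}+O(\gamma)$ from then on. The chain $a,a',\dots$ reaches $k^*$ in at most $s$ steps and repeats no copy. By \eqref{Xerr}, the final matrix $V$ satisfies
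\begin{equation}\label{copies}
\|V_a-V_{k^*}\|=O(\eta)\qquad\text{for every copy $a$ of $k$.}
\end{equation}

\emph{The rows of $Y$.} For a state whose history contains $t$ sweeps, and for $i\in J$, we claim that
\begin{equation}\label{Yerr}
\Big\|Y_{i,:}-\sum_{k\in S}\PP_{ik}V_{k^*}\Big\|\le\sum_{k\in S}|\PP_{ik}|E_{k^*}+O(t\gamma).
\end{equation}
The right side is $O(\eta)$, so the claim implies $\|Y_{i,:}\|\le3$. We argue by induction. A row created by \textsc{Extend}$(i)$ has no error, because $i$ is not adjacent to $S$; the same holds for the rows used to pad $Y'$. The update \eqref{elim} in \textsc{Eliminate}$(k)$ adds at most $|\PP_{ik}|E_{k^*}+O(u)$ to the error, and it is followed by a sweep. A sweep adds $O(\gamma)$. In a \textsc{Join}, the two errors add, and so do their bounds. This proves \eqref{Yerr}.

\emph{The eliminated equations.} Let $i\in T_j\setminus\{j\}$. When \textsc{Eliminate}$(i)$ was performed, every $k$ with $\PP_{ik}\ne0$ was in $S\cup J$. By \eqref{Xerr}, \eqref{Yerr} and (R1), the computed row $f$ in \eqref{elim} was within $O(\eta)$ of $\sum_k\PP_{ik}V_{a(k)}$, where $a(k)$ is some copy of $k$. By \eqref{imposed} and \eqref{copies}, the final matrix $V$ satisfies
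\begin{equation}\label{eqs}
\Big\|\sum_k\PP_{ik}V_{k^*}\Big\|=O(\eta).
\end{equation}

\emph{Conclusion.} Let $\bm y$ be the first column of the final $V$. Define $z_k=y_{k^*}$ for $k\in T_j$, and $z_k=0$ otherwise. The first column of $X$ is $(\xi_j,0,\dots,0)^T$. Thus \eqref{Xerr} gives $|z_j-\xi_j|=O(\eta)$, and $|y_{k^*}|=O(\eta)$ for $k\in I_j\setminus\{j\}$. With \eqref{copies}, we obtain $|y_a-z_k|=O(\eta)$ for every copy $a$ of every index $k$.

It follows that $|(\PP\bm z-\bm\ell_j)_i|=O(\eta)$ for all $i$. For $i\in T_j\setminus\{j\}$, use \eqref{eqs}. For $i\in I_j$, use \eqref{Yerr} and the last update \eqref{elim}. For all other $i$, both terms vanish. Therefore $\|\PP\bm z-\bm\ell_j\|=O(\sqrt N\eta)$.

Finally, each pass of the outer loop creates at most one copy of an index, so each index has at most $N$ copies. Hence $1=\|\bm y\|\le\sqrt N\|\bm z\|+O(N\eta)$, which gives $\|\bm z\|\ge1/(2\sqrt N)$. Definition~\ref{def} thus holds with $\eps=O(N\eta)=O(N^2\nu\log(2\nu)\,u)$.
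\end{proof}

The next lemma is the step at which the square of $1/\sigma$ is avoided.

\begin{lemma}\label{lem:solve}
Assume that $\PP$ is normalized and $\sigma$-regular, and let $L$ and $U$ be as in Lemma~\ref{lem:bal}. Assume that the factors are $\eps$-accurate, where $\eps\ge Nu$ and $N\eps/\sigma$ is below a suitable absolute constant. Then $\widehat L$ and $\widehat U$ are nonsingular, and for every $\bm r$,
\begin{equation}\label{solve}
\textsc{Solve}(\bm r)=U^{-1}(I+\Phi)L^{-1}\bm r,\qquad\|\Phi\|=O(N\eps/\sigma),
\end{equation}
where $\Phi$ may depend on $\bm r$.
\end{lemma}
\begin{proof}
Recall that $\lambda^2=N\mu^2=2N/\sigma$. Fix $j$ and let $\bm z$ belong to $(\bm\ell_j,\xi_j)$ as in Definition~\ref{def}. Then $\|L^{-1}\bm\ell_j-U\bm z\|\le\lambda\eps\|\bm z\|$. The vector $L^{-1}\bm\ell_j$ vanishes above position $j$, and $U\bm z$ vanishes below it. With $a_j=(U\bm z)_j$, we obtain
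\[
\|U\bm z-a_j\bm e_j\|\le\lambda\eps\|\bm z\|,\qquad\|L^{-1}\bm\ell_j-a_j\bm e_j\|\le\lambda\eps\|\bm z\|.
\]
The first inequality gives $\|\bm z\|\le\mu|a_j|+\lambda^2\eps\|\bm z\|$, so that $\|\bm z\|\le2\mu|a_j|$. The second then gives
\begin{equation}\label{col}
\|a_j^{-1}L^{-1}\bm\ell_j-\bm e_j\|\le2\mu\lambda\eps .
\end{equation}
Apply the same argument to $\PP^T=U^TL^T$, with the vector $\bm z'$ belonging to $(\bm\ell_j',\xi_j')$ and with $a_j'=(L^T\bm z')_j=L_{jj}z_j'$. Put $\Omega=\diag(a_j)$ and $\Omega'=\diag(a_j')$. Then
\[
\widehat L=L(I+F)\Omega,\qquad\widehat U=\Omega'(I+F')U,\qquad\|F\|_F,\ \|F'\|_F\le2\lambda^2\eps .
\]

Next, \eqref{bal1} gives $|z_j'|=|a_j'|/|L_{jj}|\ge\|\bm z'\|/(4\mu^2)$, and hence $\xi_j'=z_j'(1+O(\mu^2\eps))$. Since $\widehat L_{jj}=L_{jj}(L^{-1}\bm\ell_j)_j$, inequality \eqref{col} gives $\widehat L_{jj}=L_{jj}a_j(1+O(\mu\lambda\eps))$. Multiplying these relations, we find that $\Lambda=\Omega'(I+F'')\Omega$, where $F''$ is diagonal and $\|F''\|=O(\lambda^2\eps)$.

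It remains to include the rounding errors of \textsc{Solve}. By (R2), forward substitution replaces $F$ with $F+L^{-1}\Delta\widehat L\,\Omega^{-1}$, where
\[
\|L^{-1}\Delta\widehat L\,\Omega^{-1}\|\le O(Nu)\,\lambda\,\|L(I+F)\|_F=O(Nu\lambda^2)=O(\lambda^2\eps).
\]
Back substitution changes $F'$ in the same way, and the multiplication by $\Lambda$ changes $F''$ by $O(u)$. With these modified matrices, \eqref{solve} holds for $I+\Phi=(I+F')^{-1}(I+F'')(I+F)^{-1}$.
\end{proof}

We can now analyze Method~\ref{meth}. No block structure is needed in the following theorem.

\begin{theorem}\label{thm:conv}
There are absolute constants $K_1,K_2\ge1$ with the following property. Assume that $\B$ and $\PP=\B+\Theta$ are normalized, that $\PP$ is $\sigma$-regular, and that its factors are $\eps$-accurate with $\eps\ge Nu$. Put
\begin{equation}\label{q}
\varphi=\frac{K_1N\eps}{\sigma},\qquad\chi=1+\frac{2N\|\Theta\|}{\sigma},\qquad q=\|\PP^{-1}\Theta\|+4\sqrt{\varphi\chi},
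\end{equation}
and assume that $q\le1/2$. Let $k\le\lceil\log(1/u)\rceil$ satisfy $q^k\le u$. Then $\B$ is nonsingular, and the vector $\widehat{\bm v}$ computed by Method~\ref{meth} satisfies
\begin{equation}\label{res}
\|\bm b-\B\widehat{\bm v}\|\le K_2(N+k)\,u\,\|\widehat{\bm v}\|\qquad\text{and}\qquad\|\widehat{\bm v}-\bm v\|\le\tfrac12\|\bm v\|,
\end{equation}
where $\bm v=\B^{-1}\bm b$.
\end{theorem}
\begin{proof}
Put $\rho=\|\PP^{-1}\Theta\|$, $t=\sqrt{\varphi\chi}$ and $\theta=\sqrt{\varphi/\chi}$. Then $\varphi\le t^2\le1/64$, $\theta\le1$ and $\theta\chi=\varphi/\theta=t$. We take $K_1$ so large that Lemma~\ref{lem:solve} applies and gives $\|\Phi\|\le\varphi$. Since $Nu\lambda^2\le2\varphi/K_1$, we may also assume that each quantity $O(Nu\lambda^2)$ below is at most $\varphi/2$, and that $ku\le1/8$. As $\rho\le1/2$, the matrix $\B=\PP(I-\PP^{-1}\Theta)$ is nonsingular, and $\|\B^{-1}\|\le2/\sigma\le\lambda^2$.

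\emph{A norm in which one step contracts.} Define
\[
\tn{\bm g}=\max\{\|\bm g\|,\ \theta\lambda\|U\bm g\|\}.
\]
Lemma~\ref{lem:bal} and the identity $U\B^{-1}=L^{-1}(I+\Theta\B^{-1})$ give
\begin{equation}\label{norms}
\tn{\bm g}\le2\lambda^2\|\bm g\|,\qquad\tn{U^{-1}\bm g}\le\lambda\|\bm g\|,\qquad\tn{\B^{-1}\bm g}\le\lambda^2\|\bm g\|.
\end{equation}
Let $\bm r=\B\bm g$ and $\bm d=\textsc{Solve}(\bm r)$. By \eqref{solve},
\[
\bm g-\bm d=\PP^{-1}\Theta\bm g-U^{-1}\Phi\,(U\bm g-L^{-1}\Theta\bm g).
\]
Since $U\PP^{-1}\Theta=L^{-1}\Theta$ and $\lambda^2\|\Theta\|\le\chi$, the first term on the right has norm at most $\max\{\rho,t\}\tn{\bm g}$. By \eqref{norms}, the second has norm at most $\varphi(\theta^{-1}+\chi)\tn{\bm g}=(t+t^2)\tn{\bm g}$. Hence
\begin{equation}\label{contract}
\tn{\bm g-\bm d}\le(\rho+3t)\tn{\bm g}=(q-t)\tn{\bm g}.
\end{equation}

\emph{First stage.} Let $\bm e=\bm v-\widehat{\bm v}$ be the current error. By (R1) and \eqref{norms}, the computed residual is $\bm r=\B\bm g$, where
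\begin{equation}\label{noise}
\tn{\bm g-\bm e}=O(Nu\lambda^2)(\|\bm v\|+\|\bm e\|).
\end{equation}
The rounding error in $\widehat{\bm v}+\bm d$ has $2$-norm at most $u(\|\bm v\|+\|\bm e-\bm d\|)$. By \eqref{norms}, \eqref{contract} and \eqref{noise}, the next error $\bm e^+$ satisfies
\[
\tn{\bm e^+}\le(q-t)\tn{\bm e}+O(Nu\lambda^2)\big(\|\bm v\|+\tn{\bm e}\big)\le q\tn{\bm e}+\varphi\|\bm v\|.
\]
Initially $\tn{\bm e}\le2\lambda^2\|\bm v\|$. After $k$ steps, we therefore have $\tn{\bm e}\le(2\lambda^2u+2\varphi)\|\bm v\|\le3\varphi\|\bm v\|$.

\emph{Second stage.} Number the vectors of this stage by $i=0,1,\dots$, and put $\bm g_i=\B^{-1}\bm r_i$. By \eqref{noise}, $\tn{\bm g_0}\le4\varphi\|\bm v\|$. Write
\[
\bm r_{i+1}=\bm r_i-\B\bm d_i+\bm f_i,\qquad\widehat{\bm v}_{i+1}=\widehat{\bm v}_i+\bm d_i+\bm h_i,
\]
where $\bm f_i$ and $\bm h_i$ are the rounding errors. By \eqref{contract}, $\|\bm d_i\|\le\frac32\tn{\bm g_i}$, so (R1) gives $\|\bm f_i\|=O(Nu)\tn{\bm g_i}$. Consequently,
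\[
\tn{\bm g_{i+1}}\le(q-t)\tn{\bm g_i}+\lambda^2\|\bm f_i\|\le q\tn{\bm g_i}.
\]
It follows that
\[
\|\bm r_k\|\le u\|\bm v\|,\qquad\sum_i\|\bm d_i\|\le12\varphi\|\bm v\|,\qquad\sum_i\|\bm f_i\|=O(Nu)\|\bm v\|.
\]
By induction on $i$, we get $\|\bm h_i\|\le2u\|\bm v\|$ and $\|\widehat{\bm v}_i-\bm v\|\le(15\varphi+2iu)\|\bm v\|\le\frac12\|\bm v\|$. This proves the second inequality in \eqref{res}. Finally,
\[
\bm b-\B\widehat{\bm v}_k=\bm r_k+(\bm b-\B\widehat{\bm v}_0-\bm r_0)-\sum_{i<k}(\bm f_i+\B\bm h_i).
\]
By (R1), the middle term has norm $O(Nu)\|\bm v\|$. The right side thus has norm $O((N+k)u)\|\bm v\|$, and $\|\bm v\|\le2\|\widehat{\bm v}_k\|$ completes the proof.
\end{proof}

The first inequality in \eqref{res} is a backward error bound. Indeed, $(\B+\Delta\B)\widehat{\bm v}=\bm b$ holds for $\Delta\B=(\bm b-\B\widehat{\bm v})\widehat{\bm v}^T/\|\widehat{\bm v}\|^2$. Taking $\Theta=0$ gives a statement about LU factorization in general.

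\begin{corollary}\label{cor:lu}
Assume that $\PP$ is normalized and $\sigma$-regular with $\sigma\ge64K_1N\eps_0$. Apply Algorithm~\ref{alg:factor} and Method~\ref{meth} to the system $\PP\bm v=\bm b$, with $k=\lceil\log(1/u)\rceil$. Then $(\PP+\Delta\PP)\widehat{\bm v}=\bm b$ with $\|\Delta\PP\|\le K_2(N+k)u$.
\end{corollary}
\begin{proof}
Since $\sigma\le2$, we have $\eps_0\le1$, and Theorem~\ref{thm:factor} applies. Theorem~\ref{thm:conv} then applies with $\chi=1$ and $q=4\sqrt\varphi\le1/2$.
\end{proof}

\begin{remark}
No growth factor appears in this backward error. Moreover, the hypothesis on $\sigma$ is the natural limit, up to the polynomial factor. If a leading principal submatrix has a singular value at most $u$, then a perturbation of norm at most $u$ leaves $\PP$ without any factorization into nonsingular lower and upper triangular factors.
\end{remark}

We now state the main result. Its scaling assumption can be met by multiplying the system by a power of the radix.

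\begin{theorem}\label{thm:main}
There is an absolute constant $K_3$ with the following property. Let $\B$ be any symmetric permutation of the matrix in \eqref{dspp}, with $A_H$ and $D_H$ positive semidefinite. More generally, $\B$ may be any real matrix of order $N$ with $\B_H$ positive semidefinite. Assume that $\|\B\|_1,\|\B\|_\infty\le1$, and let $\delta$ be a floating point number with
\begin{equation}\label{dstar}
\delta_*:=K_3N^4\nu\log(2\nu)\,u\ \le\ \delta\ \le\ \tfrac12 .
\end{equation}
Compute the factors \eqref{factors} of $\PP=\fl(\B+\delta I)$ by Algorithm~\ref{alg:factor}.
\begin{enumerate}
\item[(i)] Assume that $\kappa=\|\B^{-1}\|\le1/(16\delta)$. Let $k\le\lceil\log(1/u)\rceil$ satisfy
\begin{equation}\label{rate}
\Big(4\delta\kappa+\tfrac14\sqrt{\delta_*/\delta}\Big)^k\le u,
\end{equation}
which always holds for $k=\lceil\log(1/u)\rceil$. Then Method~\ref{meth} returns $\widehat{\bm v}$ with
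\[
(\B+\Delta\B)\widehat{\bm v}=\bm b,\qquad\|\Delta\B\|\le K_2(N+k)u,\qquad\|\widehat{\bm v}-\bm v\|\le\tfrac12\|\bm v\| .
\]
\item[(ii)] With no assumption on the conditioning of $\B$, Method~\ref{meth} applied to $\PP\bm v=\bm b$ with $k=\lceil\log(1/u)\rceil$ returns $\widehat{\bm v}$ with
\[
(\B+\Delta\B)\widehat{\bm v}=\bm b,\qquad\|\Delta\B\|\le2\delta+K_2(N+k)u .
\]
For $\delta\le2\delta_*$, this bound is $O\big((N^4\nu\log2\nu+\log(1/u))\,u\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $K_3=18\cdot256\,K_0K_1$. The matrix $\Theta=\PP-\B$ is diagonal. Its diagonal entries differ from $\delta$ by at most $2u$, so they lie in $[\delta/2,2\delta]$. Hence $\PP$ is normalized, and by Proposition~\ref{prop:reg} it is $\sigma$-regular with $\sigma=\delta/2$. By \eqref{dstar}, $\eps_0\le1$, so Theorem~\ref{thm:factor} shows that the factors are $\eps_0$-accurate. In \eqref{q} we have $\chi\le9N$, and therefore
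\[
\varphi\chi\le\frac{18K_1N^2\eps_0}{\delta}=\frac{\delta_*}{256\,\delta},\qquad 4\sqrt{\varphi\chi}\le\tfrac14\sqrt{\delta_*/\delta}\le\tfrac14 .
\]
In case (i), $\|\PP^{-1}\|\le\kappa/(1-2\delta\kappa)\le2\kappa$. Thus $\|\PP^{-1}\Theta\|\le4\delta\kappa\le1/4$, and Theorem~\ref{thm:conv} applies. In case (ii), Corollary~\ref{cor:lu} applies, and we take $\Delta\B=\Theta+\Delta\PP$.
\end{proof}

\section{Two variants of the method}\label{sec:variants}
The first variant gives a solver with a static data structure and no pivoting for general sparse systems. It uses the regularized augmented matrix considered by Saunders \cite{Sau}.

\begin{corollary}\label{cor:general}
Let $M\in\R^{N\times N}$ be nonsingular, with $\|M\|_1,\|M\|_\infty\le1$. Let $\nu_j$ be the column counts of the symbolic Cholesky factor of $|M|+|M|^T$ in any prescribed ordering. Define $\delta_*$ by \eqref{dstar} with $2N$ and $2\max_j\nu_j$ in place of $N$ and $\nu$. Assume that a floating point shift $\delta$ satisfies $\delta_*\le\delta\le1/(16\|M^{-1}\|)$, and put $k=\lceil\log(1/u)\rceil$. Then Algorithm~\ref{alg:factor} and Method~\ref{meth} yield $\widehat{\bm x}$ with
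\[
(M+\Delta M)\widehat{\bm x}=\bm b,\qquad\|\Delta M\|\le3K_2(2N+k)u,
\]
using triangular factors with at most $4\sum_j\nu_j$ nonzero entries each.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(i) to the skew-symmetric system
\[
\begin{bmatrix}0&M\\-M^T&0\end{bmatrix}\begin{bmatrix}\bm y\\\bm x\end{bmatrix}=\begin{bmatrix}\bm b\\0\end{bmatrix},
\]
ordered as $y_1,x_1,y_2,x_2,\dots$. Let $\G$ be obtained from the graph of $|M|+|M|^T$ by replacing each vertex with two adjacent vertices, and each edge with the four edges between the corresponding pairs. Its column counts are $2\nu_j$ and $2\nu_j-1$. The exact solution has $\bm y=0$, so $\|\widehat{\bm v}-\bm v\|\le\frac12\|\bm x\|$. This gives $\|\widehat{\bm v}\|\le\frac32\|\bm x\|\le3\|\widehat{\bm x}\|$. The first block of the residual is $\bm b-M\widehat{\bm x}$, and the result follows.
\end{proof}

The second variant keeps an existing elimination code. It shows that if doubled precision is available, it is needed only during the factorization. The factors can be stored and applied, and all residuals computed, in working precision.

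\begin{corollary}\label{cor:two}
Under the assumptions of Theorem~\ref{thm:main}, factorize $\PP$ by Gaussian elimination without pivoting with unit roundoff $u'\le u^2$. Round the factors to working precision and set $\Lambda=I$. Then both conclusions of Theorem~\ref{thm:main} hold for these factors, after enlarging $K_0$ if necessary.
\end{corollary}
\begin{proof}
Put $G=\|\PP^T\PP_H^{-1}\PP\|\le8/\delta$ and $\zeta=N^{3/2}G\|\PP_H^{-1}\|u'$. Mathias \cite{Mat} (see also \cite[Section~10.4]{Hig}) proved that if $24\zeta\le1$, then elimination succeeds and the computed factors satisfy $\|\,|L_0||U_0|\,\|_F\le NG(1+30\zeta)$. The hypothesis holds by \eqref{dstar}. By \cite[Theorem~9.3]{Hig}, $L_0U_0=\PP+E$ with $|E|\le O(Nu')|L_0||U_0|$. Thus $\|E\|=O(N^2u^2/\delta)=O(u)$.

For $\bm z=U_0^{-1}\bm e_j$, we have $(\PP+E)\bm z=L_0\bm e_j$. Rounding this column changes it by $O(u)\|\bm z\|$. Together with $\xi_j=z_j$, which is not used in the computation, the rounded column is therefore an $O(u)$-column for $\PP$. The same argument applies to $\PP^T$ with $\bm z'=L_0^{-T}\bm e_j$ and $\xi_j'=z_j'=1$. The rounded factors are thus $\eps_0$-accurate, which is the only property of the factors used in the proof of Theorem~\ref{thm:main}.
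\end{proof}

\section{Discussion on the selection of the parameters}\label{sec:param}
In exact arithmetic, smaller shifts bring $\PP$ closer to $\B$, which is the basis of the choice recommended in \cite{AK}. Theorem~\ref{thm:main}(i) shows how far this can be followed in floating point arithmetic with an arbitrary ordering. Every floating point shift in the interval
\[
\delta_*\le\delta\le\frac1{16\kappa}
\]
is admissible, and the final backward error bound depends on $\delta$ only through $k$. The left endpoint is determined by the graph and the precision.

The two terms in \eqref{rate} have the same order when $\delta$ is of order $(\delta_*/\kappa^2)^{1/3}$. If $\delta_*\kappa$ is below a small absolute constant, this choice gives the contraction factor $O((\delta_*\kappa)^{1/3})$ and
\[
k=O\Big(1+\frac{\log(1/u)}{\log(1/(\delta_*\kappa))}\Big).
\]
In particular, let $N$ be fixed and $\kappa\le u^{-a}$ with $a<1$. Then any fixed integer $k>3/(1-a)$ suffices for all sufficiently small $u$.

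For the general shift \eqref{gss}, Theorem~\ref{thm:conv} applies with $\sigma=\lambda_{\min}(\PP_H)$, provided that $\G$ contains the patterns of $P$, $Q$ and $R$, the matrices are normalized, and $q\le1/2$. If $A_H$ and $D_H$ are positive definite, this includes the relaxed preconditioners of \cite{AK}, in which $\alpha=0$ or $\alpha=\beta=0$. The factor $\chi$ in \eqref{q} is large when $\|\Theta\|\gg\sigma$. For a positive diagonal $\Theta$, this can be avoided by a symmetric diagonal scaling that equalizes the shifts. The backward error bound then refers to the scaled system.

\section{Examples}\label{sec:ex}
The following examples are consequences of the preceding results. We report no numerical experiments.

\begin{exam}[Beyond the square root of the precision]
Take the matrix \eqref{bad} with $h$ of order $u^{3/4}$. By Proposition~\ref{prop:ge}, for every nonnegative diagonal shift, Gaussian elimination either fails or gives an iteration matrix with spectral radius at least $1-O(u^{1/8})$. In contrast, apply Theorem~\ref{thm:main}(i) to $\B/4$ with $\delta$ of order $u^{5/6}$. The contraction factor is $O(u^{1/12})$. For small $u$, Method~\ref{meth} with $k=13$ therefore has backward error $O(u)$.
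\end{exam}

\begin{exam}[Band matrices and regular grids]
If $\G$ is a full band, the elimination tree is a path. There are no light children, and \eqref{cost} is the Cholesky count $O(\sum_j\nu_j^2)$.

Next, take a regular square or cubic grid in dimension $d$, with a bounded number of unknowns per cell, as in the Poisson control and cavity problems of \cite{AK}. Let $\G$ connect all unknowns that share a cell, and use nested dissection \cite{Geo}. The separator of a subgrid of side $r$ is a path in the elimination tree with $O(r^{d-1})$ vertices, on which $\nu_j=O(r^{d-1})$. It branches only at its first vertex, into a bounded number of subtrees. Its contribution to \eqref{cost} is $O(r^{3(d-1)})$. The total is $O(N^{3/2})$ for $d=2$ and $O(N^2)$ for $d=3$, as for Cholesky factorization.
\end{exam}

\begin{exam}[A dense constraint]
Let $A$ and $D$ be diagonal, let $m=1$, and let all entries of $B$ and $C$ be nonzero. The symbolic pattern of $\B^T\B$ contains a full block of order $N-1$. The static structures of \cite{GH,GN}, applied directly to $\B$, thus have order $N^2$ entries in every ordering. In the natural ordering we have $\nu=2$, so Algorithm~\ref{alg:factor} needs $O(N)$ operations and storage.
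\end{exam}

\section{Concluding remarks}\label{sec:concl}
We have shown that the shift in a shift-splitting preconditioner can be reduced from order $\sqrt u$ to order $u$, up to a polynomial in the dimension. For DSPPs whose diagonal blocks have positive semidefinite symmetric parts, this gives a backward stable solver in every ordering, with the fill of the symbolic Cholesky factorization and without pivoting or extra precision. The reason is that refinement does not need the computed factors to be exact for one common nearby matrix. It is enough that each column and row is exact for a nearby matrix of its own.

Two questions remain. The polynomial in \eqref{dstar} is too large to certify large problems in double precision, so a sharper analysis and an experimental study are needed to find practical shifts. Also, on elimination trees with many light children, the count \eqref{cost} can exceed the Cholesky count by more than a constant factor. We do not know whether this can be avoided in the standard model without the higher precision used in Corollary~\ref{cor:two}.

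\end{document}
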